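# Neural network surrogates for inverse problems: the Laplace approximation converges where the exact posterior fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network trained on the residual of a differential equation becomes a random surrogate once its loss is read as a negative log-likelihood and its weights receive a Gaussian prior. DeepGaLA replaces the resulting posterior by a last-layer Laplace approximation. We prove that DeepGaLA converges for smooth, stable, possibly nonlinear parametric equations. With $N$ collocation points, the approximate posterior of the inverse problem has error $N^{-1/2+\delta}$. This holds at every fixed depth and all sufficiently large widths, with constants polynomial in the parameter dimension. We then prove that the exact posterior over the weights can be inconsistent. For a class of equations with generic coefficients of finite smoothness, it concentrates on a spurious solution once the network is deep enough. For a one-dimensional equation with a $C^r$ coefficient, the critical depth is exactly $4r+2$. Both phenomena can occur for the same network, prior and collocation points. DeepGaLA then recovers the true posterior of the inverse problem, while the fully Bayesian surrogate returns the prior.

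## 1 Introduction

Bayesian inference for the parameters of a partial differential equation (PDE) requires many forward solves, so the solver is often replaced by a surrogate. A random surrogate can be used through its mean, or its randomness can be integrated out of the likelihood. The resulting *mean* and *marginal* approximations of the posterior are well understood for Gaussian process surrogates [2, 3].

Neural surrogates can be trained without a solver, by minimizing the PDE residual at random collocation points [4, 5]. They acquire uncertainty through a prior on their weights [6]. Jimenez-Beltran, Teckentrup, Vergari and Zygalakis [1] introduced DeepGaLA, which finds the maximum a posteriori (MAP) weights and fits a Gaussian in the last layer. Their paper raises two questions. First, they have no rate for the marginal approximation, because it is unknown how the DeepGaLA covariance behaves as the network grows, or whether it vanishes. Second, they suggest that a fully Bayesian network might give better uncertainty estimates, at a higher cost.

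Existing theory favours the exact posterior. Contraction is known for a sparse network prior with an exactly integrated residual [7], and for elliptic equations under a specially constructed network prior [8]. For Gaussian series priors, Gaudlitz and Wang [9] prove that the posterior and its Laplace approximation are asymptotically equivalent. These results do not cover the dense Gaussian prior and collocation likelihood of [1]. Last-layer approximations have been analysed in supervised learning [10, 11].

For minimizers, the closest work is that of Doumèche, Biau and Boyer [12]. They show that a network can hide a boundary layer between collocation points. They also show that a slowly vanishing ridge penalty restores risk-consistency for a fixed architecture. Error bounds over constrained network classes appear in [13, 14]. A fixed Gaussian prior gives a ridge coefficient of order only $1/N$, and we allow the width to be arbitrarily large.

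Our contributions are the following.

1. We bound the error and the variance of DeepGaLA simultaneously for all widths and all weights, in terms of the training objective (Theorem 1). At the MAP, this gives the rate $N^{-1/2+\delta}$ for both approximate posteriors (Theorem 2).

2. We prove that the exact posterior selects a spurious solution beyond an explicit depth, and at every depth if the prior variance maximizes the evidence (Theorem 3). The depth bound is sharp in one dimension (Theorem 5).

3. We give a problem and an architecture for which DeepGaLA converges although the posterior it approximates does not (Theorem 4).

Section 2 sets up the problem. Section 3 treats DeepGaLA, Section 4 treats the exact posterior, and Section 5 discusses the scope of the results.

## 2 Preliminaries

This section describes the equations, the two random surrogates and the inverse problem.

### 2.1 Parametric PDE Formulation

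Let $D\subset\mathbb R^{d_x}$ be a bounded convex domain, one of whose coordinates may be time. Let $\pi_0$ be a prior on $[-1,1]^{d_\theta}$, and write $z=(x,\theta)$. Let $\mu$ be the product of the uniform law on $D$ with $\pi_0$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. For $v$ with values in $\mathbb R^{d_u}$, put $\mathrm jv=(\partial_x^\alpha v)_{|\alpha|\le2}$.

The equation and its boundary or initial conditions are given by residuals $\mathcal R_1[v],\dots,\mathcal R_K[v]$. Each is a polynomial of degree at most $p$ in $\mathrm jv(z)$, with bounded measurable coefficients depending on $z$. The solution $u$ satisfies $\mathcal R_k[u]=0$ almost everywhere for $\mu_k=\lambda_k\otimes\pi_0$, where $\lambda_k$ is a probability measure on $\overline D$. We draw $N\ge2$ independent points $z_{k,i}$ from each $\mu_k$ and set

$$\|\mathcal R[v]\|^2=\sum_k\int\mathcal R_k[v]^2\,d\mu_k,\qquad \|\mathcal R[v]\|_N^2=\frac1N\sum_{k,i}\mathcal R_k[v](z_{k,i})^2 .$$

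The same notation applies to the linearization $\mathcal R'[v]g$.

The network input is $E(z)=(e(x),\theta)\in[-1,1]^d$. The components of $e$ are fixed affine or trigonometric functions, which allows Fourier and periodic embeddings.

**Assumption 1 (stability).** We have $\|v-u\|\le C_S\|\mathcal R[v]\|$ whenever $v$ is a $C^2$ function of $E(z)$.

**Assumption 2 (smoothness).** For an integer $s\ge8$, we have $u=U\circ E$, where $U$ has continuous derivatives on $[-1,1]^d$ satisfying

$$|\partial^\nu U|\le M\prod_{j:\nu_j>0}j^{-s}\qquad\text{for all }\nu\in\{0,\dots,s\}^d .$$

For fixed $d$, a smooth $U$ satisfies Assumption 2 for every $s$. The constant $M$ is independent of $d$ under bounds of the usual form $|\partial^\nu U|\le C|\nu|!\prod_jb_j^{\nu_j}$ with $b_j\le Cj^{-s-3}$. Indeed, the multinomial theorem gives $|\nu|!\le\prod_j\nu_j!\,(2j^2)^{\nu_j}$.

**Example 1.** Consider the Dirichlet problem for $\mathcal Av=-\nabla\cdot(a\nabla v)+Vv$, sampled uniformly in $D$ and on $\partial D$. Suppose that, uniformly in $\theta$, $a$ is Lipschitz and bounded above and away from zero, and $V\ge0$ is bounded. Let $w\in H_0^1$ solve $\mathcal Aw=v-u$. Convexity gives $\|w\|_{H^2}\le C\|v-u\|_{L^2}$ [15]. Assumption 1 then follows from

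$$\int_D(v-u)^2=\int_Dw\,\mathcal A(v-u)-\int_{\partial D}a\,(v-u)\,\partial_nw .$$

**Example 2.** Consider the two-dimensional periodic Navier–Stokes equations for vorticity and stream function $(\omega,\psi)$, with smooth mean-zero data and a periodic embedding. The residuals are those of the vorticity equation, of $\Delta\psi+\omega=0$, of the initial condition, and of the normalization $\psi(0,t,\theta)=0$. Every approximate velocity is divergence free. Hence the errors satisfy, in $L^2$ of the torus,

$$\tfrac12\tfrac{d}{dt}\|\delta\omega\|_2^2\le\big(\|\nabla\omega\|_\infty\|\nabla\delta\psi\|_2+\|\mathcal R_1\|_2\big)\|\delta\omega\|_2,\qquad \|\Delta\delta\psi\|_2\le\|\delta\omega\|_2+\|\mathcal R_2\|_2 .$$

Grönwall's inequality and the embedding $H^2\subset C^0$ give Assumption 1. The solution is smooth, so Assumption 2 holds for every $s$ and each fixed $d_\theta$.

### 2.2 Neural Surrogates

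A network with $L$ hidden layers of widths $m_1,\dots,m_L$ is given by

$$h_0=E(z),\qquad t_l=W_lh_{l-1}+b_l,\qquad h_l=\tanh t_l,\qquad f_W=t_{L+1}.$$

Let $|W|$ be the Euclidean norm of all weights and biases. For $\sigma,\gamma>0$, the negative log-posterior is

$$J(W)=\frac N{2\sigma^2}\|\mathcal R[f_W]\|_N^2+\frac{|W|^2}{2\gamma^2}.$$

The *fully Bayesian surrogate* is $f_W$ with $W$ drawn from the exact posterior $\Pi(dW)\propto e^{-J(W)}dW$.

To define DeepGaLA at given weights $W$, put $\phi=(h_L,1)$ and $g_w=w\phi$ for $w\in\mathbb R^{d_u\times(m_L+1)}$. Viewing $w$ as a vector, the Gauss–Newton precision matrix is defined by

$$w^\top\Lambda^{-1}w=\frac N{\sigma^2}\|\mathcal R'[f_W]g_w\|_N^2+\frac{|w|^2}{\gamma^2}. \tag{1}$$

The *DeepGaLA surrogate* is $f_W+g_w$ with $w\sim\mathcal N(0,\Lambda)$. Its variance is $\mathrm{Var}_W(z)=\mathbb E|g_w(z)|^2$. As in [1], the same collocation points are used in $J$ and in (1).

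### 2.3 Bayesian Inverse Problems

Let $y$ be an observation of $u(X,\theta)$ at a finite set of points $X\subset\overline D$, with noise $\mathcal N(0,\Gamma)$. Put $\ell(v)=\exp(-\frac12|\Gamma^{-1/2}(y-v)|^2)$. The true posterior and the two approximations induced by a random surrogate $S$ are

$$\pi^y\propto\ell(u(X,\theta))\,\pi_0,\qquad \pi_{\rm mean}\propto\ell(\mathbb ES(X,\theta))\,\pi_0,\qquad \pi_{\rm marginal}\propto\mathbb E\,\ell(S(X,\theta))\,\pi_0 .$$

## 3 Convergence of DeepGaLA

We first show that the norm of the weights controls a network regardless of its width. We then construct an accurate network of small norm, and combine the two facts.

In this section, $c$ denotes exponents depending only on $d_x$ and $p$. Constants $C$ may depend on $L,s,M,C_S,\sigma,\gamma$ and the other fixed data. They never depend on $N$, $d_\theta$, the widths, the weights or the positions of the observation points.

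### 3.1 Networks of Arbitrary Width

For $R\ge1$, let $\mathcal F_R$ be the set of networks of depth $L$ and any widths with $|W|\le R$. Put

$$\rho=\tfrac12(2R)^{-L},\qquad P=3\sqrt d\,(3R)^{L+1},$$

so that $\rho\ge1/P$. Width-independent complexity bounds are known in supervised learning [16]. We also need control of derivatives and of the span of the features. Both come from the fact that all but a few neurons are nearly linear.

**Proposition 1.** *The following hold for networks in $\mathcal F_R$.*

*(a) As functions of the input, $f$ and $\phi$ are holomorphic and have norm at most $P$ on the set $Z$ of complex points within distance $\rho$ of $[-1,1]^d$. In particular, $|\mathrm jf|\le CP^3$.*

*(b) For each $n\ge1$, the values of $\phi$ lie within $CP^4/n$ of a subspace of dimension at most $d+1+Ln$.*

*(c) For $0<\eta\le1$, the set $\{\mathrm jf:f\in\mathcal F_R\}$ has an $\eta$-net in the supremum norm of log-cardinality at most $CP^c\eta^{-2}\log(2/\eta)$.*

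*Proof.* On the strip $|\operatorname{Im}t|\le\pi/4$ we have $|\tanh t|\le1$, so $\tanh$ is 2-Lipschitz there. The function $\chi(t)=\tanh t-t$ has derivative $-\tanh^2t$. It is therefore 1-Lipschitz on the strip, and $|\chi(t)|\le\frac43|t|^3$.

By induction, moving a real input by at most $\rho$ moves $t_l$ by at most $(2R)^l\rho/2\le1/4$ for $l\le L$. Moreover $|(h_0,1)|\le3\sqrt d$ and $|(h_l,1)|\le3R\,|(h_{l-1},1)|$. Together with Cauchy's estimates, this proves (a).

Substituting $h_l=t_l+\chi(t_l)$ repeatedly gives

$$t_l=A_l\,(h_0,1)+\sum_{1\le i<l}W_l\cdots W_{i+1}\,\chi(t_i), \tag{2}$$

where the matrix $A_l$ has Frobenius norm at most $CP$. Let $I_l$ index the $n$ largest rows of $(W_l,b_l)$, adding zero rows if needed. Every other row has norm at most $R/\sqrt n$, so $|t_{l,j}|\le P/\sqrt n$ on $Z$ for $j\notin I_l$. Hence

$$\Big(\sum_{j\notin I_l}|\chi(t_{l,j})|^2\Big)^{1/2}\le\frac43\,\frac{P^2}n\,|t_l|\le\frac{4P^3}{3n}.$$

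Up to an error $CP^4/n$, the vector $\phi$ is thus a linear function of $(h_0,1)$ and the $Ln$ numbers $\chi(t_{l,j})$, $j\in I_l$. This proves (b).

For (c), take $n=\lceil CP^7/\eta\rceil$. Form a reduced recursion from (2) by keeping only the hidden coordinates in $I_1,\dots,I_L$ and the outputs. Round each of its $O(n^2)$ coefficients towards zero to a multiple of $n^{-3}$. The errors on $Z$ satisfy

$$\epsilon_l\le CP^4/n+\sum_{i<l}R^{l-i}\epsilon_i .$$

By induction, $\epsilon_l\le C(2R)^lP^4/n\le CP^5/n\le1/2$, which also keeps the reduced recursion in the strip. Two networks with the same reduced recursion therefore differ by at most $CP^5/n$ on $Z$. By Cauchy's estimates, their values of $\mathrm jf$ differ by at most $\eta$. There are at most $\exp(Cn^2\log n)$ reduced recursions. ∎

The next statement is an optimistic rate in the sense of [17].

**Proposition 2.** *With probability at least $1-1/N$, for all $R\ge1$ and all $f,g\in\mathcal F_R$, both $G=\mathcal R[f]$ and $G=\mathcal R'[f]g$ satisfy*

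$$\|G\|^2\le C\|G\|_N^2+CP^c\,\frac{\log^2N}N .$$

*Proof.* It suffices to treat dyadic $R$ and each component $k$ separately. By Proposition 1, the functions $G$ are bounded by $CP^c$. For each dyadic $t\in[1/N,CP^c]$, they have a $t$-net of log-cardinality at most $CP^c(1+t^{-2})\log N$.

Let $\hat\mu_k$ be the empirical measure. For a fixed set $S$, Chernoff's bound gives $\mu_k(S)\le2\hat\mu_k(S)+8a/N$ with probability at least $1-e^{-a}$. Apply this to the sets $\{|\tilde G|>2t\}$, with $\tilde G$ in the net. Take a union bound over $\tilde G,t,k$ and $R$, allowing failure probability $1/(2NR)$ for each $R$. We obtain

$$\mu_k(|G|>3t)\le2\hat\mu_k(|G|>t)+CP^c(1+t^{-2})\frac{\log N}N .$$

Multiply by $t^2$ and sum over the $O(\log(PN))$ values of $t$. The left side controls $\int G^2d\mu_k$ up to $C/N^2$. The first term on the right sums to at most $3\int G^2d\hat\mu_k$. ∎

**Proposition 3.** *Let $g$ be holomorphic and bounded by $CP$ within complex distance $1/(CP)$ of $\overline D$. Then*

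$$\sup_{\overline D}|\mathrm jg|\le C(P\log N)^c\big(\|g\|_{L^2(D)}+1/N\big).$$

*Proof.* Given $x\in\overline D$, shrink $\overline D$ towards $x$ by a sufficiently small multiple of $1/P$. This gives a convex body $B\subset\overline D$. A Taylor polynomial $q$ of degree $k=O(\log(PN))$ is within $1/N$ of $g$ in $C^2(B)$.

Markov's inequality for convex bodies [18] gives $\sup_B|\nabla q|\le Ck^2P\sup_B|q|$ for every polynomial of degree at most $k$. In particular, $|q|\ge\frac12\sup_B|q|$ on a subset of volume at least $(Ck^2P)^{-d_x}$. Hence $\sup_B|\mathrm jq|\le(Ck^2P)^{2+d_x/2}\|q\|_{L^2(B)}$. ∎

### 3.2 Approximation with Small Weights

We begin with a convolution and quadrature construction, in the spirit of [19].

**Proposition 4.** *Let $T\ge1$, $0<\eta<1/2$ and $a=\log(1/\eta)$. There are $O((T+a)a)$ numbers $b_i=O(T+a)$ with the following property. Every $G:\mathbb R\to[-1,1]$ with spectrum in $[-1,1]$ is within $\eta$, in $C^2[-T,T]$, of a combination of the functions $\tanh(t-b_i)$ with coefficients $O(1)$.*

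*Proof.* The function $\psi(t)=\tanh(t+1)-\tanh(t-1)$ has Fourier transform $2\pi\sin\omega/\sinh(\pi\omega/2)$, which has no zero in $[-2,2]$. Convolve $G$ with a fixed kernel whose transform is smooth, supported in $[-2,2]$, and equal to $1/\hat\psi$ on $[-1,1]$. The result $w$ is entire, is bounded on $|\operatorname{Im}b|\le1$, and satisfies

$$G(t)=\int\psi(t-b)\,w(b)\,db .$$

The integrand and its $t$-derivatives are holomorphic in that strip and decay like $e^{-2|t-b|}$. The trapezoidal rule with step $h$ therefore has error $O(e^{-2\pi/h})$ [20, Theorem 5.1]. Take $h=1/(Ca)$ and discard the nodes with $|b|>T+Ca$. ∎

Weight decay makes it cheap to amplify a low-rank signal across several layers; see [21] for homogeneous activations. With $\tanh$, we obtain this effect by copying neurons. It produces the factor $1/L$ in the exponent below, which lets Theorem 2 hold at every depth.

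**Proposition 5.** *Let Assumption 2 hold. Suppose that, for a sufficiently large $C$,*

$$m_l\ge d+1\ \text{ for all }l,\qquad m_l\ge C\,d\,N^{8/s}\ \text{ for }l>L/2. \tag{3}$$

*Then there are weights $W^\circ$ with $\sup|\mathrm j(f_{W^\circ}-u)|\le N^{-1/2}$ and $|W^\circ|^2\le C\,d\,N^{16/(sL)}$.*

*Proof.* Let $\tau$ be the $(L-1)$-fold iterate of $\tanh$, applied coordinatewise.

*A trigonometric expansion.* For $g\in C^s[-1,1]$, extend $(g-g(0))\circ\tau^{-1}$ to a $2\pi$-periodic $C^s$ function by a fixed linear extension operator. Its Fourier series gives

$$g(t)=g(0)+\sum_{\kappa\in\mathbb Z}a_\kappa(g)e^{i\kappa\tau(t)},\qquad |a_\kappa(g)|\le C(1+|\kappa|)^{-s}\max_{1\le i\le s}\|g^{(i)}\|_\infty .$$

Apply this to $U$ in each variable in turn. For $S\subset\{1,\dots,d\}$ and $\kappa\in\mathbb Z^S$, put $\omega=\prod_{j\in S}j(1+|\kappa_j|)$. Then

$$U(\zeta)=\sum_{S,\kappa}a_{S,\kappa}e^{i\kappa\cdot\tau(\zeta)},\qquad |a_{S,\kappa}|\le MC^{|S|}\omega^{-s}.$$

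The sum $\sum_{S,\kappa}C^{|S|}\omega^{-2}$ is at most $\prod_j(1+C'j^{-2})$, which is bounded independently of $d$. Thus $\sum|a_{S,\kappa}|\le C$, and at most $Cn^2$ terms have $\omega\le n$. Since $|\kappa|_1\le\omega$, the other terms contribute at most $Cn^{4-s}$ to $\mathrm ju$. This is at most $\frac12N^{-1/2}$ for $n=\lceil CN^{1/s}\rceil$, because $s\ge8$.

*A shallow network.* Apply Proposition 4 to the real part of each retained term, with $T=n$ and $\eta=N^{-1/2}/(Cn^2)$. Each term uses $O(n^2)$ neurons. This gives a shallow network in the variables $\tau(\zeta)$ with the required accuracy. It has $O(n^4)$ neurons, inner rows of norm $O(n)$, and squared outer norm $O(n^2)$.

Replace every neuron by $n^2$ copies and divide the outer weights by $n^2$. The squared outer norm is now $O(1)$, the width is $O(n^6)$, and the squared inner norm is $O(n^8)$. This settles the case $L=1$.

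*Spreading the norm.* For $L\ge2$, put $k=\lfloor L/2\rfloor$ and $q=\lceil n^{8/(L-k)}\rceil\le2n^{16/L}$. For $l<L$, let layer $l$ hold $M_l=q^{\max(l-k,0)}$ copies of the $l$-fold iterate of $\tanh$ at each coordinate of $(\zeta,1)$. Each neuron receives the average of the corresponding copies in the previous layer. With $M_0=1$, the squared norm of this layer is $(d+1)M_l/M_{l-1}\le(d+1)q$.

Place the shallow network in layer $L$. Spread each inner weight evenly over the $M_{L-1}$ copies, and obtain the biases from the constant coordinate. The squared norm of this layer is $O(n^8/M_{L-1})=O(q)$. All widths respect (3), and unused weights are set to zero. ∎

### 3.3 Error, Variance and Approximate Posteriors

The next theorem holds for all weights at once. It therefore applies to the output of any optimizer run on the collocation points.

**Theorem 1.** *Let Assumptions 1 and 2 hold. With probability at least $1-1/N$, the following bounds hold for all widths and all $W$, where $Q=N^{1/s}(d+J(W))^L$:*

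$$\int\sup_x|f_W-u|^2\,d\pi_0\le\frac{CQ^c}N, \tag{4}$$

$$\inf_z\mathrm{Var}_W(z)\ge\frac1{CQ^cN},\qquad \int\sup_x\mathrm{Var}_W\,d\pi_0\le\frac{CQ^c}N\min\big\{m_L,\ N^{1/3},\ (CQ^c)^d\big\}, \tag{5}$$

$$d_{\rm TV}(\pi_{\rm mean},\pi^y)+d_{\rm TV}(\pi_{\rm marginal},\pi^y)\le CQ^cN^{-1/2}. \tag{6}$$

*Proof.* Work on the event of Proposition 2, and write $f=f_W$. Let $f^\circ$ be the network of Proposition 5; it need not have the widths of $f$. With $R=1+|W|+|W^\circ|$, we have $P\log N\le CQ^c$.

*The error.* Assumption 1 and Proposition 2 give $\|f-u\|^2\le CQ^c/N$. Apply Proposition 3 to $(f-f^\circ)(\cdot,\theta)$, square, and integrate. This yields

$$\int\sup_x|\mathrm j(f-u)|^2\,d\pi_0\le CQ^c/N, \tag{7}$$

which contains (4).

*The lower bound.* Let $w$ be the unit vector of an output bias. Then $|g_w|\equiv1$, and (1) gives $w^\top\Lambda^{-1}w\le CQ^cN$. By Cauchy–Schwarz, $\mathrm{Var}_W(z)\ge|g_w(z)|^2/(w^\top\Lambda^{-1}w)$.

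*The upper bound.* Let $|w|=1$, so that $g_w\in\mathcal F_R$. Apply Assumption 1 to $u+tg_w$ and let $t\to0$. This gives $\|g_w\|\le C_S\|\mathcal R'[u]g_w\|$. Pointwise, we have $|\mathcal R'[u]g_w-\mathcal R'[f]g_w|\le CQ^c|\mathrm j(f-u)|$. By (7) and Proposition 2,

$$\|g_w\|^2\le C\|\mathcal R'[f]g_w\|_N^2+CQ^c/N .$$

Let $\Sigma$ be the matrix of the quadratic form $w\mapsto\|g_w\|^2$. Comparing with (1) gives $\Lambda\preceq CQ^c(N\Sigma+I)^{-1}$. The mean variance is thus controlled by the effective dimension of ridge regression [22]:

$$\int\mathrm{Var}_W\,d\mu=\operatorname{tr}(\Lambda\Sigma)\le CQ^c\sum_i\min\{1/N,\lambda_i(\Sigma)\}.$$

If $\phi$ stays within $\eta$ of a subspace of dimension $n_0$, the last sum is at most $d_u(n_0/N+\eta^2)$. There are three choices.

- Take $n_0=m_L+1$ and $\eta=0$.
- Use Proposition 1(b) with $n=\lceil N^{1/3}\rceil$.
- Cover $[-1,1]^d$ by $(CP^2)^d$ balls of radius $\rho/2$. On each ball, use the Taylor polynomial of $\phi$ of degree $O(\log(PN))$. The coefficients span a subspace with $n_0\le(CQ^c)^d$ and $\eta=1/N$.

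It remains to pass to the supremum in $x$. Fix $(x_0,\theta)$ and consider

$$x\mapsto\mathbb E\big[g_w(x,\theta)\cdot g_w(x_0,\theta)\big]\big/\mathrm{Var}_W(x_0,\theta)^{1/2}.$$

This function satisfies the hypothesis of Proposition 3, since $\Lambda\preceq\gamma^2I$. On $\overline D$ it is bounded by $\mathrm{Var}_W(x,\theta)^{1/2}$, with equality at $x_0$. Proposition 3 now gives (5).

*The posteriors.* The function $\ell$ has bounded first and second derivatives, and $g_w$ is centred. Taylor's formula gives, at the points $(X,\theta)$,

$$|\mathbb E\,\ell(f+g_w)-\ell(u)|\le C\sup_x|f-u|+C\sup_x\mathrm{Var}_W .$$

By (4) and (5), the $\pi_0$-integral of the right side is at most $CQ^c(N^{-1/2}+N^{-2/3})$. The same bound holds without $g_w$. Since $|u|\le M$, the normalizing constant of $\pi^y$ is at least $1/C$. This proves (6). ∎

**Theorem 2.** *For each $\delta>0$ there is $s_0$, depending only on $\delta,d_x,p$, such that the following holds at every depth $L$. Let Assumptions 1 and 2 hold with $s\ge s_0$, and let the widths satisfy (3). With probability at least $1-1/N$, every $W$ with $J(W)\le2\min J$ satisfies*

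$$\int\sup_x\mathrm{Var}_W\,d\pi_0\le Cd^{cL}N^{\delta}\min\Big\{\frac{m_L}N,N^{-2/3}\Big\},\qquad \int\sup_x\frac{|f_W-u|^2}{\mathrm{Var}_W}\,d\pi_0\le Cd^{cL}N^\delta,$$

$$d_{\rm TV}(\pi_{\rm mean},\pi^y)+d_{\rm TV}(\pi_{\rm marginal},\pi^y)\le Cd^{cL}N^{-1/2+\delta}.$$

*If $s_0$ and $C$ may also depend on $d$, the first integral lies between $N^{-1-\delta}/C$ and $CN^{-1+\delta}$.*

*Proof.* Proposition 5 gives $\min J\le J(W^\circ)\le CdN^{16/(sL)}$. Hence $Q\le Cd^LN^{17/s}$. Insert this in Theorem 1. ∎

Widening the network therefore neither drives the variance to zero nor prevents it from vanishing as $N\to\infty$. On average over $\theta$, the variance understates the squared error by at most a factor of order $N^\delta$.

Theorem 2 also gives a rate for the delayed-acceptance diagnostic of [1]. Let $\theta\sim\pi^y$ and $\tilde\theta\sim\pi_{\rm marginal}$, and put $\varrho=d\pi^y/d\pi_{\rm marginal}$. The rejection probability satisfies

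$$\big(1-\varrho(\tilde\theta)/\varrho(\theta)\big)_+\le\big(1-\varrho(\tilde\theta)\big)_++\big(1-1/\varrho(\theta)\big)_+ .$$

Its expectation is thus at most $2d_{\rm TV}(\pi_{\rm marginal},\pi^y)$.

## 4 Failure of the Exact Posterior

We now compare two ways in which a network can fit the collocation data. It can learn the coefficient of the equation, or it can hide a boundary layer. The exact posterior prefers whichever is more probable under the prior.

In this section $d$ is fixed. Constants $C$ and $c_0>0$ are independent of $N$, of $\gamma$ within the stated ranges, and of the sequence $\xi$ below.

### 4.1 Equations with a Generic Coefficient

Let $D=(-1,1)^{d_x}$, let $\pi_0$ be uniform, let $E$ be the identity, and let $d_u=1$. The interior residual, sampled from $\mu$, is

$$\mathcal R_1[v]=a\,\big(\mathcal A_0[v]+V\,\partial_x^\alpha v\big),\qquad |\alpha|\le2. \tag{8}$$

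Here $\mathcal A_0$ is a polynomial operator as in Section 2.1, independent of $V$, with $\mathcal A_0[0]=0$. The factor $a$ satisfies $1/C\le|a(z)|\le C$ and may depend on $V$. The other residuals are $v-g_i$, with constants $g_i$, sampled uniformly on $F\ge1$ distinct faces of $D$.

This class includes the Schrödinger equation $-\Delta u+Vu=0$ and reaction–diffusion equations with a heterogeneous growth rate. It also includes one-dimensional Darcy flow, since $(au')'=a(u''+Vu')$ with $V=(\log a)'$.

Let $z'$ consist of $d_V\ge1$ of the coordinates of $z$. Fix a smooth $\Psi\ge0$ that equals one on $[0,1]^{d_V}$ and is supported in $(-\frac12,\frac32)^{d_V}$. For $r>0$ and any bounded $V_0$, put

$$V=V_0+V_\xi,\qquad V_\xi(z)=\sum_{j\ge1}2^{-jr}\sum_{\kappa\in\mathbb Z^{d_V}}\xi_{j\kappa}\Psi(2^jz'-\kappa),\qquad \beta=\frac{d_V}{2r+d_V}.$$

The $\xi_{j\kappa}$ are independent and uniform on $\{0,1\}$. The function $V_\xi$ is nonnegative and belongs to $C^{r'}$ for all $r'<r$. It belongs to $C^r$ when $r$ is not an integer. The sequence $\xi$ is drawn once and does not change with $N$.

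The collocation likelihood and the evidence are

$$\mathcal L(v)=\exp\Big(-\frac N{2\sigma^2}\|\mathcal R[v]\|_N^2\Big),\qquad \mathcal Z(\gamma)=\int\mathcal L(f_W)\,\mathcal N(0,\gamma^2I)(dW).$$

We assume that, for some $1\le k\le L$, $0<\varepsilon<\beta$ and $B$,

$$F\le m_l\le N^B\ \text{ for all }l,\qquad m_1,\dots,m_k\le N^{\beta-\varepsilon}. \tag{9}$$

### 4.2 Collapse onto a Spurious Solution

Following the scheme of Schwartz [23], we bound the denominator and the numerator of Bayes' formula separately. The first bound measures the prior mass of boundary layers like those in [12].

**Proposition 6.** *Assume (9) and fix $\gamma_0>0$. With probability tending to one, for all $\xi$ and all $\gamma\in[\gamma_0,N^2]$,*

$$-\log\mathcal Z(\gamma)\le C\gamma^{-2}N^{2/k}\log^6N+CN^{\beta-\varepsilon}\log N .$$

*Proof.* Put $\varrho=1/(N\log N)$. With probability $1-O(1/\log N)$, each collocation point is at distance at least $\varrho$ from every face on which it does not lie. We work on this event.

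*The first $k$ layers.* Put $A=N^{1/k}\log^3N$. Let $d_i(x)$ be the distance to face $i$, which is an affine function. Call the first $F$ neurons of each layer active, and choose reference weights so that

$$t_{1,i}=A\big(\varrho/2-d_i(x)\big),\qquad t_{l+1,i}=A\tanh t_{l,i}\qquad(i\le F,\ l<k).$$

In these layers, set to zero all other biases and all other weights that leave an input or an active neuron. Call these parameters, together with the reference weights, pinned. There are $O(N^{\beta-\varepsilon})$ of them. Inactive neurons then vanish identically, whatever the unpinned weights are.

Since $|\tanh t|\ge\frac12\min(|t|,1)$, at every collocation point

$$|t_{k,i}|\ge2^{-k}\min(A^k\varrho,A)\ge2^{-k}\log^2N .$$

Put $p_0=(-1,\dots,-1,0,\dots,0)$, with $F$ nonzero entries, and let $p_i$ be obtained by changing its $i$th entry to $1$. Then $h_k=p_0$ at the interior points and $h_k=p_i$ at the points of face $i$, up to errors smaller than any power of $1/N$. The first two derivatives of $h_k$ are equally small there.

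*The remaining layers.* Let $T$ be the map from $h_k$ to the output. Under the prior it is independent of the first $k$ layers. Feed it the inputs $p_0,\dots,p_F$. Call a layer good if, for each input $p_i$, its active neurons are within a small fixed constant of the first $F$ entries of $p_i$. Layer $k$ is good.

The vectors $(p_i,1)$ are linearly independent. Given a good layer, the $F+1$ pre-activations of any neuron in the next layer are therefore centred Gaussian, with covariance eigenvalues in $[c_0,N^C]$. Their joint density is at least $N^{-C}$ on any fixed bounded set. By induction, with prior probability at least $N^{-C}$, all later hidden layers are good and

$$|T(p_0)|\le1/N,\qquad |T(p_i)-g_i|\le1/N\quad(i\le F).$$

We may also require all unpinned weights in the network to be at most $N^3$ in size. This fails with probability smaller than any power of $1/N$.

*Perturbation.* For weights of this size, the derivatives of $T$ are bounded by $N^C$, and $\mathrm jf_W$ is $N^C$-Lipschitz in $W$. Let every pinned parameter vary by at most $N^{-B'}$, with $B'$ sufficiently large. All residuals at the collocation points are then $O(1/N)$, because $\mathcal A_0[0]=0$. Hence $\mathcal L(f_W)\ge1/2$ for large $N$. The pinned parameters fall in these ranges with prior probability at least $\exp(-CA^2/\gamma^2-CN^{\beta-\varepsilon}\log N)$. ∎

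The second bound says that a fixed function rarely fits a random coefficient, unless it annihilates the term containing that coefficient. The proof uses Assouad's hypercube device [24].

**Proposition 7.** *Let $0<\eta\le1$ and $\eta^3N\ge2^{2r+d_V}$. Let $v\in C^2$ be fixed, with $\mu(|\partial_x^\alpha v|>\eta)>\eta$. Averaging over $\xi$ and the collocation points,*

$$\mathbb E\,\mathcal L(v)\le\exp(-c_0\eta^4N^\beta).$$

*Proof.* Let $S=\{|\partial_x^\alpha v|>\eta\}$, and let $j$ be the largest integer with $2^{j(2r+d_V)}\le\eta^3N$. Partition the domain into $n=2^{(j+1)d_V}$ cells $Q_\kappa$, on which $2^jz'-\kappa\in[0,1]^{d_V}$.

At least $\eta n/2$ cells satisfy $\mu(S\cap Q_\kappa)\ge\eta/(2n)$. Among them, choose a set $\mathcal K$ of at least $2^{-d_V}\eta n/2$ whose indices agree modulo 2. The corresponding bumps have disjoint supports. Let $N_\kappa$ count the interior collocation points in $S\cap Q_\kappa$.

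Drop the boundary residuals and replace $|a|$ by its lower bound. This can only increase $\mathcal L$. Condition on the points and on all coefficients except $\xi_{j\kappa}$, $\kappa\in\mathcal K$. Switching one of these changes the vector of residuals on the support of its bump by a vector of squared length at least $c_02^{-2jr}\eta^2N_\kappa$. For one of the two values, the squared length of that residual vector is at least a quarter of this amount. Hence, with $t=c_02^{-2jr}\eta^2\le1$,

$$\mathbb E\,\mathcal L(v)\le\mathbb E\prod_{\kappa\in\mathcal K}\frac{1+e^{-tN_\kappa}}2\le\prod_{\kappa\in\mathcal K}\frac{1+\mathbb Ee^{-tN_\kappa}}2 .$$

The second inequality holds because multinomial counts are negatively associated [25] and the factors are positive and decreasing.

By the choice of $j$, we have $\mathbb Ee^{-tN_\kappa}\le\exp(-Nt\eta/(4n))\le e^{-c_0}$. Finally, $|\mathcal K|\ge c_0\eta(\eta^3N)^\beta\ge c_0\eta^4N^\beta$. ∎

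**Theorem 3.** *Consider (8) with widths satisfying (9). Suppose that either*

*(a) $\gamma$ is fixed and $k>2/\beta=2+4r/d_V$, or*

*(b) $k\ge1$ and $\gamma$ maximizes $\mathcal Z$ over $[1,N^2]$.*

*Then there is $\delta>0$ such that, for almost every $\xi$,*

$$\Pi\Big(W:\ \mu\big(|\partial_x^\alpha f_W|>N^{-\delta}\big)>N^{-\delta}\Big)\longrightarrow0\quad\text{in probability}. \tag{10}$$

*Suppose also that $\alpha=0$ and that the observation points are drawn independently and uniformly from $D$. Then, for every $y$, the fully Bayesian surrogate satisfies $d_{\rm TV}(\pi_{\rm marginal},\pi_0)\to0$ in probability.*

*Proof.* The set of weights in (10) depends neither on $\xi$ nor on the points. Let $I(\gamma)$ be the prior integral of $\mathcal L(f_W)$ over this set, so that its posterior mass is $I(\gamma)/\mathcal Z(\gamma)$. Proposition 7 with $\eta=N^{-\delta}$ and Fubini's theorem give

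$$\mathbb E\,I(\gamma)\le\exp(-c_0N^{\beta-4\delta}).$$

In case (b), let $n_W$ be the number of parameters, and cover $[1,N^2]$ by a geometric grid of ratio $1+1/n_W$. The prior density at any $\gamma$ is at most $e$ times the density at the next grid point. The grid has polynomial size. The same bound therefore holds for $\mathbb E\sup_\gamma I(\gamma)$, for large $N$ and a smaller $c_0$.

By Markov's inequality and the Borel–Cantelli lemma, for almost every $\xi$ these bounds hold conditionally on $\xi$ for all large $N$, with $c_0$ halved.

Now take $\delta$ small. Proposition 6 gives $\mathcal Z(\gamma)\ge\exp(-N^{\beta-5\delta})$ with probability tending to one. In case (a) this uses $2/k<\beta$. In case (b) it uses $\mathcal Z(\gamma)\ge\mathcal Z(N^2)$. This proves (10).

For $\alpha=0$, recall that $\ell$ is bounded and Lipschitz. By (10), the average of $|\ell(f_W(X,\theta))-\ell(0)|$ over $W\sim\Pi$, $X$ and $\theta$ tends to zero in probability. The marginal likelihood of $\theta$ thus converges in $L^1(\pi_0)$, in probability, to the constant $\ell(0)>0$. ∎

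For example, five hidden layers suffice in case (a) when $r=1$ and $d_V=2$. Three suffice when $r=1$ and $d_V\ge5$.

### 4.3 Comparison with DeepGaLA

Consider

$$-u''+Vu=0\ \text{ on }(-1,1),\qquad u(\pm1)=1,\qquad V=V_0(x,\theta)+V_\xi(x), \tag{11}$$

with $V_0\ge0$ smooth. Here $\beta=1/(2r+1)$. By the maximum principle, $u$ is bounded away from zero, so (10) means convergence to a wrong function.

**Theorem 4.** *Let $0<\delta<1/2$, let $r$ be a sufficiently large integer, and let $L\ge8r+6$. Take $m_l=d+1$ for $l\le L/2$ and $m_l=N$ for $l>L/2$. Fix $\sigma$, $\gamma$ and $y$, and draw the observation points independently and uniformly. For almost every $\xi$, the marginal approximations for (11) satisfy, in probability,*

$$d_{\rm TV}(\pi_{\rm marginal},\pi^y)=O(N^{-1/2+\delta})\quad\text{for DeepGaLA at the MAP},$$

$$d_{\rm TV}(\pi_{\rm marginal},\pi_0)\to0\quad\text{for the fully Bayesian surrogate}.$$

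*Proof.* Example 1 gives Assumption 1. The coefficient is $C^{r-1}$ in $x$ and smooth in $\theta$, so Assumption 2 holds with $s=r$. The widths satisfy (3) for large $N$. Theorem 2 applies, because its threshold $s_0$ does not depend on $L$.

The widths also satisfy (9) with $k=\lfloor L/2\rfloor>4r+2=2/\beta$. Theorem 3(a) gives the second claim. ∎

The two surrogates differ because the MAP depends only on the values of $J$, whereas posterior mass also depends on volume. An accurate network has a small objective, but it must encode the details of $V$, so such networks occupy little volume. A boundary layer has a larger objective but constrains few parameters.

### 4.4 The Critical Depth

The depth condition in Theorem 3(a) cannot be improved in general, even for networks of constant width.

**Theorem 5.** *Consider (11) without the parameter $\theta$, with $r>1$ not an integer and $\sigma,\gamma$ fixed. Let all hidden layers have width $m=\lceil N^{1/(4r+2)+\varepsilon}\rceil$, where $\varepsilon>0$ is sufficiently small in terms of $r$ and $L$.*

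*(a) If $5\le L<4r+2$, then for every $\xi$,*

$$\Pi\big(\|f_W-u\|>N^{-r/(2r+1)+3\varepsilon}\big)\to0\quad\text{in probability}.$$

*(b) If $L>4r+2$, then for almost every $\xi$ the posterior collapses to zero in the sense of (10).*

*Proof.* Part (b) is Theorem 3(a) with $k=L$. We prove (a) in three steps.

*Step 1: an accurate network.* Put $n=\lceil N^{\beta/2}\rceil$ and $t=x+\pi/2$. Let $\tau$ be the $(L-5)$-fold iterate of $\tanh$, and put $\tilde u=\tau^{-1}(u/C)$ with $C$ large. It suffices to approximate $\tilde u$ with five hidden layers and append single neurons.

Extend $\tilde u$ to an even $2\pi$-periodic $C^{r+2}$ function of $t$. A de la Vallée Poussin mean $\sum_{\kappa<n^2}a_\kappa\cos\kappa t$ approximates it in $C^2$ to accuracy $O(n^{-2r})$, with $\sum|a_\kappa|\le C$. Apply repeatedly the identity

$$\cos((jn+k)t)=2\cos(jnt)\cos(kt)-\cos((jn-k)t),\qquad 0<k<n .$$

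Each application lowers $j$ by one. The mean can thus be written as

$$\sum_{j<n}X_jY_j,\qquad X_j=\cos(jnt),\qquad Y_j=\sum_{k<n}a_{jk}\cos(kt),\qquad\sum_k|a_{jk}|\le C .$$

Put $y_1=\cos(nt/2)$ and $y_2=\sin(nt/2)$. Choose a smooth $\vartheta$ with $\vartheta(v)+\vartheta(1-v)=1$ and $\vartheta(v)=0$ for $v\ge3/4$. With $T_{2j}$ the Chebyshev polynomial,

$$X_j=G_j(y_1)+(-1)^jG_j(y_2),\qquad G_j(y)=\vartheta(y^2)T_{2j}(y).$$

The univariate functions $y_1,y_2,Y_j,G_j$ all have $i$th derivatives of size $O(n^i)$, for every $i$.

Put $A=nN^{\varepsilon/2}$. We claim that any such function is, on a fixed interval and to any accuracy $N^{-B'}$ in $C^2$, a combination with bounded coefficients of the same $O(A\log N)$ neurons $\tanh(A\tanh y-b_i)$, where $|b_i|\le CA$. To see this, write the function as $G(\tanh y)$, with $G$ compactly supported and satisfying the same derivative bounds. Smoothly cutting off the frequencies of $G$ above $A$ leaves it bounded. It changes $G$ in $C^2$ by $O(n^2(n/A)^i)$ for every $i$. Rescale by $A$ and apply Proposition 4.

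These neurons require two layers. The first holds $n$ copies each of $\tanh y$ and $\tanh1$, so the weights of the second are $O(N^{\varepsilon/2})$. We arrange the network as follows.

- Layers 1 and 2 produce $y_1$, $y_2$ and $x$.
- Layers 3 and 4 produce all $X_j$ and $Y_j$.
- Layer 5 produces $(X_j\pm Y_j)^2$, and hence the products. It uses the claim with $n=1$, which also holds without the inner $\tanh$.

Each layer has $O(nN^{\varepsilon/2}\log N)\le m$ neurons for large $N$. Composition amplifies errors by a fixed power of $N$, which a large $B'$ absorbs. The network has $n_W=O(N^{\beta+2\varepsilon})$ parameters of size $O(N^{\varepsilon/2})$. Its $C^2$ error is $O(N^{-r\beta})$. Its objective is therefore $O(N^{\beta+3\varepsilon})$.

*Step 2: localization.* Integrating over a cube of side $N^{-C}$ around these weights gives $\int e^{-J}\ge\exp(-CN^{\beta+3\varepsilon})$. On the other hand,

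$$\int_{J>a}e^{-J}\le e^{-a/2}\int e^{-|W|^2/(4\gamma^2)}\,dW=e^{-a/2}(4\pi\gamma^2)^{n_W/2}.$$

Hence $\Pi(J>N^{\beta+4\varepsilon})\to0$.

*Step 3: no layer can hide.* Suppose $J(W)\le N^{\beta+4\varepsilon}$, so that $|W|\le CN^{\beta/2+2\varepsilon}$. Here we use $L\beta/2<1$. For small $\varepsilon$ and $\delta$, Proposition 1(a) shows that $f_W$ is holomorphic and polynomially bounded within distance $N^{-1+2\delta}$ of $[-1,1]$.

Partition $[-1,1]$ into equal intervals of length comparable to $N^{-1+\delta}$. On each, $f_W$ is within $1/N$ in $C^2$ of a polynomial of fixed degree. Also $V$ is Lipschitz, $\beta<1/3$, and $\sup|f_W|\le|W|\sqrt{m+1}\le CN^{\beta+3\varepsilon}$. Therefore $\mathcal R_1[f_W]$ is uniformly within $N^{-1/2}$ of a piecewise polynomial $q$ of fixed degree.

Split every interval into a sufficiently large fixed number of equal parts. By Markov's polynomial inequality, $|q|$ is at least half its maximum over the interval throughout one of these parts. By Chernoff's bound, with probability tending to one, every part contains at least half its expected number of points. On that event, $\|q\|\le C\|q\|_N$ for all such $q$.

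The boundary residuals are evaluated exactly. Example 1 now gives

$$\|f_W-u\|^2\le C\big(J(W)+1\big)/N\le CN^{-2r/(2r+1)+4\varepsilon}.$$

This proves (a). ∎

## 5 Discussion and Conclusion

For smooth and stable equations, the DeepGaLA variance vanishes as the number of collocation points grows, uniformly over all sufficiently large widths. The marginal approximation converges at nearly the rate $N^{-1/2}$. Replacing the Laplace approximation by exact Bayesian inference can destroy this convergence, even though the surrogate model is unchanged. Closeness to the exact posterior over the weights is therefore not, by itself, a sound criterion for a physics-informed surrogate.

The results have several limits. Theorem 2 concerns near-minimizers of $J$, and we do not prove that gradient descent finds them; Theorem 1 applies to whatever value training reaches. We treat feedforward networks with fixed loss weights, and not the gated architecture used in the experiments of [1]. Our calibration bound is one-sided and concerns pointwise variances. It does not establish joint coverage as the observation noise vanishes. Theorem 3(b) concerns the exact evidence, and not its last-layer approximation. Finally, the smoothness and depth required in Theorem 4 are large, and the exact critical depth in more than one variable remains open.

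## References

1. C. Jimenez-Beltran, A. L. Teckentrup, A. Vergari, K. C. Zygalakis. Neural network surrogates with uncertainty quantification for inverse problems in partial differential equations. arXiv:2606.20417, 2026.
2. A. M. Stuart, A. L. Teckentrup. Posterior consistency for Gaussian process approximations of Bayesian posterior distributions. *Math. Comp.* 87, 2018.
3. H. C. Lie, T. J. Sullivan, A. L. Teckentrup. Random forward models and log-likelihoods in Bayesian inverse problems. *SIAM/ASA J. Uncertain. Quantif.* 6, 2018.
4. J. Sirignano, K. Spiliopoulos. DGM: A deep learning algorithm for solving partial differential equations. *J. Comput. Phys.* 375, 2018.
5. M. Raissi, P. Perdikaris, G. E. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.* 378, 2019.
6. L. Yang, X. Meng, G. E. Karniadakis. B-PINNs: Bayesian physics-informed neural networks for forward and inverse PDE problems with noisy data. *J. Comput. Phys.* 425, 2021.
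7. Y. Sun, D. Mukherjee, Y. Atchadé. On the estimation rate of Bayesian PINN for inverse problems. arXiv:2406.14808, 2024.
8. Y. Zhao, Y. Lu. Posterior concentration of Bayesian physics-informed neural networks for elliptic PDEs. arXiv:2605.08672, 2026.
9. S. Gaudlitz, S. Wang. Bernstein–von Mises theorems for Bayesian probabilistic numerics. arXiv:2609.04124, 2026.
10. A. Kristiadi, M. Hein, P. Hennig. Being Bayesian, even just a bit, fixes overconfidence in ReLU networks. *ICML*, 2020.
11. J. Wilson, C. van der Heide, L. Hodgkinson, F. Roosta. Is the last layer sufficient for uncertainty quantification? arXiv:2605.30741, 2026.
12. N. Doumèche, G. Biau, C. Boyer. On the convergence of PINNs. arXiv:2305.01240, 2023.
13. L. Ling, S. Ma, Y. Sun. Stable admissible neural classes and convergent physics-informed neural networks. arXiv:2611.24355, 2026.
14. Y. Jiao, P. Wu, J. Z. Yang, P. Zhang. Error analysis of deep learning. arXiv:2611.23321, 2026.
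15. P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.
16. N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.
17. N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010.
18. D. R. Wilhelmsen. A Markov inequality in several dimensions. *J. Approx. Theory* 11, 1974.
19. H. N. Mhaskar, C. A. Micchelli. Degree of approximation by neural and translation networks with a single hidden layer. *Adv. Appl. Math.* 16, 1995.
20. L. N. Trefethen, J. A. C. Weideman. The exponentially convergent trapezoidal rule. *SIAM Rev.* 56, 2014.
21. A. Jacot. Implicit bias of large depth networks: a notion of rank for nonlinear functions. *ICLR*, 2023.
22. A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7, 2007.
23. L. Schwartz. On Bayes procedures. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 4, 1965.
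24. P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris* 296, 1983.
25. K. Joag-Dev, F. Proschan. Negative association of random variables with applications. *Ann. Statist.* 11, 1983.
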